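# On the Admissible Scalings of Schwarz-type Smoothers for an Elliptic Optimal Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the additive Schwarz-type smoother of Simon and Zulehner for a distributed elliptic control problem on a polygon, discretized by linear elements on uniformly refined meshes. The smoother contains a diagonal matrix for the state whose size can be chosen freely. Assuming strict damping, we determine up to constants all sizes for which the two-grid method converges uniformly for every sufficiently large number of smoothing steps. For these sizes the W-cycle converges as well. On convex polygons the diagonal of the mass matrix, a choice previously set aside, turns out to be robust in the mesh size and in the regularization parameter $\nu$. On every non-convex polygon the same choice makes the two-grid method diverge on fine meshes, for each sufficiently large fixed number of smoothing steps. With the diagonal of the stiffness matrix, a two-grid rate that is uniform in the level and in $\nu$ requires at least of the order of $\nu^{-1/2}$ steps.

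## 1 Introduction

This paper deals with one-shot multigrid methods for the optimality system (KKT system) of an elliptic optimal control problem. The unknowns are the state $y$, the control $u$ and the adjoint state $p$. The system depends on the mesh size $h_k$ and on a regularization parameter $\nu$.

Additive Schwarz-type smoothers for saddle point problems were analyzed by Schöberl and Zulehner [7]. They are built from a diagonal matrix $\hat A_k$, and the obvious candidate is a multiple of the diagonal of the leading block of the system. In optimal control this assigns the diagonal of the mass matrix to the state. Simon and Zulehner [8] observed that this choice violates the scaling condition of their analysis, and their iteration counts for it grow with the level. They replaced the mass matrix by the stiffness matrix and proved level-independent convergence for fixed $\nu$ on convex domains.

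Later analyses concern the system obtained by eliminating $u$. Schöberl, Simon and Zulehner [6] proved $\nu$-robust W-cycle convergence on convex domains for smoothers in which the state is weighted, relative to the mass matrix, by

$$\mu_k=1+\sqrt\nu\,h_k^{-2}.$$

Takacs and Zulehner [9] extended this to non-convex domains. Brenner, Liu and Sung [1] used the same balance of $y$ and $p$, with a more expensive smoother, to obtain robust estimates in the energy norm. The smoothing property of several related block methods is proved in [2].

All these results give sufficient conditions. To our knowledge it has not been asked whether the smoother set aside in [8] actually fails or, more generally, which scalings work. We answer both questions. Let the state block of $\hat A_k$ have the size of $\theta_k\ge1$ times the mass matrix. Let $\omega$ be the largest interior angle of the polygon and put $\lambda=\min(1,\pi/\omega)$. For the strictly damped smoothers of Section 2 and $0<\nu\le1$, the two-grid method converges uniformly for all sufficiently large numbers of smoothing steps if and only if

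$$c\,\mu_k^{1-\lambda}\le\theta_k\le C\,\mu_k^{1+\lambda}\tag{1}$$

with positive constants $c$ and $C$. Condition (1) is also sufficient for the W-cycle.

The scaling of [6], [9] is the geometric midpoint of this interval. The mass matrix, $\theta_k=1$, is its left end point if the domain is convex. Otherwise it lies outside, and for each large fixed number of smoothing steps the spectral radius of the two-grid method grows like $\mu_k^{1-\lambda}$. So for this smoother convexity is a true condition for convergence and not only a tool of the proof. The stiffness matrix, $\theta_k=h_k^{-2}$, satisfies (1) for each fixed $\nu$, but not uniformly in $\nu$.

Section 2 fixes the setting, and Section 3 reduces convergence to three estimates. After a change of variables in Section 4, these are verified in Sections 5 and 6. The necessity of (1) is shown in Section 7. Section 8 contains the results for the two smoothers of [8], and Section 9 a few remarks on their scope.

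## 2 The framework

Let $\Omega\subset\mathbb R^2$ be a bounded polygonal Lipschitz domain. Then $1/2<\lambda\le1$, and $\lambda=1$ exactly if $\Omega$ is convex. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and the norm of $L^2(\Omega)$. For $0<\nu\le1$ the control problem is to minimize $\frac12\|y-y_d\|^2+\frac\nu2\|u\|^2$ subject to $-\Delta y+y=u$ in $\Omega$ and $\partial y/\partial n=0$ on $\partial\Omega$. Its KKT system has the symmetric bilinear form $\mathcal B$ with

$$\mathcal B(e,e)=\|y\|^2+\nu\|u\|^2+2(y,p)_{H^1}-2(u,p),\qquad e=(y,u,p).$$

Let $\mathcal T_0$ be a triangulation with at least two triangles, and let $\mathcal T_k$ arise from $\mathcal T_{k-1}$ by joining the edge midpoints. We put $h_k=2^{-k}$. The space of continuous piecewise linear functions on $\mathcal T_k$ is $V_k$, its dimension is $N_k$, and $Z_k=V_k^3$. Each mesh has more edges than nodes, so $N_k>2N_{k-1}$. Functions are identified with their nodal vectors. With the mass matrix $M_k$, the matrix $K_k$ of the $H^1$ scalar product, and $x=(y,u)$, the matrix of $\mathcal B$ on $Z_k$ is

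$$\mathcal K_k=\begin{pmatrix}A_k&B_k^T\\B_k&0\end{pmatrix},\qquad A_k=\begin{pmatrix}M_k&0\\0&\nu M_k\end{pmatrix},\qquad B_k=\begin{pmatrix}K_k&-M_k\end{pmatrix}.$$

It has $2N_k$ positive and $N_k$ negative eigenvalues.

We consider smoothers with the iteration matrix

$$\mathcal M_k=I-\hat{\mathcal K}_k^{-1}\mathcal K_k,\qquad \hat{\mathcal K}_k=\begin{pmatrix}\hat A_k&B_k^T\\B_k&B_k\hat A_k^{-1}B_k^T-\hat S_k\end{pmatrix},$$

where $\hat A_k$ and $\hat S_k$ are symmetric and positive definite. Two assumptions hold throughout. The first is strict damping: for some fixed $\delta_0>0$,

$$\hat A_k\ge(1+\delta_0)A_k,\qquad \hat S_k\ge(1+\delta_0)B_k\hat A_k^{-1}B_k^T.\tag{2}$$

The second is that, for weights $\theta_k\ge1$ which may depend on $\nu$ and satisfy $\theta_{k-1}\sim\theta_k$,

$$\operatorname{diag}(\hat A_k,\hat S_k)\sim\mathcal L_k:=\operatorname{diag}\big(\theta_kM_k,\ \nu M_k,\ (\theta_k^{-1}h_k^{-4}+\nu^{-1})M_k\big).\tag{3}$$

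Here $\sim$ means two-sided bounds with constants independent of $k$ and $\nu$. Generic positive constants $c,C$ depend only on $\Omega$, $\mathcal T_0$, the constants in these assumptions, the exponent $\alpha$ fixed below, and bounds that are explicitly assumed.

By [7], [8], the additive Schwarz smoother belonging to a diagonal matrix $\hat A_k$ has this form with

$$\hat S_k=\tau^{-1}\operatorname{diag}(B_k\mathcal D_k\hat A_k^{-1}B_k^T),$$

where the diagonal matrix $\mathcal D_k\sim I$ contains the overlap depths of the patches. If $\hat A_k\sim\operatorname{diag}(\theta_kM_k,\nu M_k)$, the diagonal entries of $\hat S_k$ are of size $\theta_k^{-1}h_k^{-2}+\nu^{-1}h_k^2$, so (3) holds. The two choices compared in [8] are

$$\hat A_k=\frac1\sigma\begin{pmatrix}\operatorname{diag}M_k&0\\0&\nu\operatorname{diag}M_k\end{pmatrix}\quad\text{and}\quad\hat A_k=\frac1\sigma\begin{pmatrix}\operatorname{diag}K_k&0\\0&\nu\operatorname{diag}M_k\end{pmatrix}.\tag{4}$$

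We call them the *mass smoother* ($\theta_k=1$) and the *stiffness smoother* ($\theta_k=h_k^{-2}$). Both satisfy (2) for small fixed $\sigma$ and $\tau$. The values in [8] give $\delta_0=1/2$, because $M_k\le2\operatorname{diag}M_k$, $1/\sigma\ge3$ and $\mathcal D_k\ge3I$.

Let $\mathcal P_k:Z_k\to Z_{k-1}$ be the $\mathcal B$-orthogonal projection and $\mathcal C_k=I-\mathcal P_k$. With $m$ pre- and $m$ post-smoothing steps, the error operators of the two-grid method and the W-cycle are

$$E_{k,m}=\mathcal M_k^m\mathcal C_k\mathcal M_k^m,\qquad W_{k,m}=E_{k,m}+\mathcal M_k^mW_{k-1,m}^2\mathcal P_k\mathcal M_k^m,\qquad W_{0,m}=0.\tag{5}$$

The spectral radius is denoted by $\rho$. Condition (1) says that the numbers

$$\kappa_k=\mu_k^{-\lambda}\max(\theta_k/\mu_k,\ \mu_k/\theta_k)\tag{6}$$

are bounded. We omit the index $k$ where possible.

We need the following case of the smoothing estimate of [7], in the form given in [8, Theorem 1].

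**Theorem 1.** *Let $\mathcal Q=\operatorname{diag}(\hat A-A,\ \hat S-B\hat A^{-1}B^T)$ be positive definite. Then $\|\mathcal K\mathcal M^me\|_{\mathcal Q^{-1}}\le Cm^{-1/2}\|e\|_{\mathcal Q}$ for all $e$ and all $m\ge1$, with an absolute constant $C$.*

## 3 Multigrid convergence analysis

Following Verfürth [10], we generate a scale of norms from the absolute value of the indefinite operator. The matrix $\mathcal L^{-1}\mathcal K$ is self-adjoint for the scalar product given by $\mathcal L$, and we set

$$|||e|||_s=|||e|||_{s,k}=\big\|\,|\mathcal L^{-1}\mathcal K|^{s/2}e\,\big\|_{\mathcal L},\qquad0\le s\le2.$$

This is an interpolation scale with $|||e|||_2=\|\mathcal Ke\|_{\mathcal L^{-1}}$. Replacing $\mathcal L$ by an equivalent matrix therefore leads to equivalent norms for all $s$. By (2) and (3), $\mathcal L^{-1}\mathcal K$ is uniformly bounded, so $|||e|||_t\le C|||e|||_s$ for $s\le t$. The middle norm is its own dual:

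$$|||e|||_{1,k}=\sup_{0\ne e'\in Z_k}\frac{\mathcal B(e,e')}{|||e'|||_{1,k}}.\tag{7}$$

We fix $\alpha=1$ if $\lambda=1$, and any $\alpha\in[1/2,\lambda)$ otherwise. The analysis rests on an approximation property in the sense of quadratic forms,

$$|\mathcal B(\mathcal Ce,e)|\le C\,|||e|||_1\,|||e|||_{1+\alpha}\quad\text{for }e\in Z_k,\tag{8}$$

on the stability of the prolongation,

$$|||e|||_{1,k}\le C\,|||e|||_{1,k-1}\quad\text{for }e\in Z_{k-1},\tag{9}$$

and on a smoothing property with a rate $\eta(m)\to0$,

$$|||\mathcal M^me|||_1\le C\,|||e|||_1,\qquad|||\mathcal M^me|||_{1+\alpha}\le\eta(m)\,|||e|||_1\quad\text{for }e\in Z_k.\tag{10}$$

**Lemma 1.** *If (8)–(10) hold on all levels, then $|||E_{k,m}|||_1+|||W_{k,m}|||_1\le C\eta(m)$ for all $k$ and all $m\ge m_0$, where $m_0$ depends only on $\eta$ and the constants.*

*Proof.* The operators $\mathcal M$, $\mathcal C$ and $E_{k,m}$ are symmetric with respect to $\mathcal B$. By (7), (8) and (10),

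$$|||E_{k,m}|||_1=\sup_{e\neq0}\frac{|\mathcal B(\mathcal C\mathcal M^me,\mathcal M^me)|}{|||e|||_1^2}\le C'\eta(m).$$

By (7) and (9), $\mathcal P_k$ is uniformly bounded. Hence (5) gives $|||W_{k,m}|||_1\le C'\eta(m)+C''|||W_{k-1,m}|||_1^2$. If $4C'C''\eta(m)\le1$, induction yields $|||W_{k,m}|||_1\le2C'\eta(m)$. $\square$

## 4 A normal form of the optimality system

In this section and the next we fix a level $k\geq1$ and assume

$$\theta\le\bar c\,\mu^2\tag{11}$$

with a constant $\bar c$. This follows from (1). Put

$$\varepsilon=\mu^{-1},\quad\ell^2=\sqrt\nu\,\varepsilon=(1-\varepsilon)h^2,\quad a=\max(\theta^{-1},\theta\mu^{-2}),\quad b=\min(\theta^{-1},\theta\mu^{-2}).$$

Then $ab=\varepsilon^2$, $b\le\varepsilon\le a\le C$ and $\kappa=a\varepsilon^{\lambda-1}$. We write $e=[v,q,g]$ in the new variables $g=\nu^{1/2}u-\nu^{-1/2}p$ and

$$(v,q)=\begin{cases}\big(\theta^{1/2}y,\ \mu(\theta\nu)^{-1/2}p\big)&\text{if }\theta\le\mu,\\ \big(\mu(\theta\nu)^{-1/2}p,\ -\theta^{1/2}y\big)&\text{if }\theta>\mu.\end{cases}$$

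Substitution gives, with the upper sign in the first case,

$$\mathcal B(e,e)=\pm\big(a\|v\|^2+2\ell^2(v,q)_{H^1}-b\|q\|^2\big)+\|g\|^2.\tag{12}$$

By (11), $\theta^{-1}h^{-4}+\nu^{-1}=(\theta\nu)^{-1}((\mu-1)^2+\theta)\sim\mu^2/(\theta\nu)$. Consequently $|||e|||_{0,j}^2\sim\|v\|^2+\|q\|^2+\|g\|^2$ on both levels $j=k-1,k$.

Let $L$ be the Neumann realization of $-\Delta+1$ in $L^2(\Omega)$, and let $L_j$ be its Galerkin version on $V_j$. We set

$$\Lambda_j=\ell^2L_j,\qquad G_j=\Lambda_j+\varepsilon,\qquad G=\ell^2L+\varepsilon,$$

$$\langle v,w\rangle=\ell^2(v,w)_{H^1}+\varepsilon(v,w),\qquad|v|=\langle v,v\rangle^{1/2}.$$

The inverse inequality gives $\varepsilon\le G_j\le C$. The projection $P_j:H^1(\Omega)\to V_j$ is the orthogonal one for $\langle\cdot,\cdot\rangle$. It satisfies $\|G_jP_jz\|\le\|Gz\|$ for $z$ in the domain $D(L)$. Finally, let

$$\|v\|_Y^2=|v|^2+a\|v\|^2,\qquad\|q\|_{Q_j}=\|G_j(G_j+a)^{-1/2}q\|=\sup_{0\ne v\in V_j}\frac{\langle q,v\rangle}{\|v\|_Y}.$$

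**Lemma 2.** *For $e=[v,q,g]\in Z_j$, $j=k-1,k$, we have*

$$|||e|||_{1,j}^2\sim\|v\|_Y^2+\|q\|_{Q_j}^2+\|g\|^2.\tag{13}$$

*On level $k$ we also have $|||[0,q,0]|||_2\ge c\|\Lambda_kq\|$ and*

$$\|G_k^{(1+\alpha)/2}v\|+b^{\alpha/2}|||e|||_1\le C\,|||e|||_{1+\alpha}.\tag{14}$$

*Proof.* We may generate the scale from the $L^2$ norm of $[v,q,g]$. In an eigenbasis of $\Lambda_j$, with eigenvalues $l>0$, the form (12) splits into blocks $1$ and $\pm F$, where

$$F=\begin{pmatrix}a&l\\l&-b\end{pmatrix},\quad F^{-1}=\frac1{l^2+\varepsilon^2}\begin{pmatrix}b&l\\l&-a\end{pmatrix},\quad|F|=\frac{F^2+(l^2+\varepsilon^2)I}{\sqrt{(a+b)^2+4l^2}}.\tag{15}$$

The last numerator has the diagonal entries $a^2+\varepsilon^2+2l^2$ and $b^2+\varepsilon^2+2l^2$. The square of its off-diagonal entry $l(a-b)$ is at most half their product. Hence

$$|F|\sim\operatorname{diag}\big(l+a,\ (l+\varepsilon)^2/(l+a)\big),$$

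which is (13). The second claim is read off from $F$.

The first row of $F^{-1}$ shows $\|G_kv\|\le C|||e|||_2$. Interpolation with $\|v\|\le C|||e|||_0$ bounds the first term in (14). The second term is bounded because $|F|\ge bI$ and $b\le1$. $\square$

## 5 Approximation property

Choose $r_0\le1$ so small that the discs of radius $4r_0$ around the reentrant corners are disjoint, and that each meets $\Omega$ in a sector covered by the triangles of $\mathcal T_0$ at that corner. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. In polar coordinates at a reentrant corner of angle $\pi/\lambda'$ we put

$$\chi_R=\chi(r/R),\qquad s_R=\chi_R\,r^{\lambda'}\cos(\lambda'\varphi),\qquad0<R\le r_0.$$

By the regularity theory on polygons [3, Chapter 2], every $z\in D(L)$ has a unique decomposition

$$z=z_0+\sum\gamma\,s_{r_0},\qquad\|z_0\|_{H^2}+\sum|\gamma|\le C\|Lz\|,\tag{16}$$

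with one term for each reentrant corner. We need a version that is uniform in the length scale.

**Lemma 3.** *For $z\in D(L)$ and $\varepsilon\le t\le1$ there is $z_H\in V_{k-1}$ with*

$$|z-z_H|+\|z-z_H\|\le C\,t^{(\lambda-1)/2}\|(G+t)z\|.$$

*Proof.* If $\varepsilon\ge1/2$, take $z_H=0$. Otherwise $\ell\sim h$, and $R=r_0\ell t^{-1/2}$ lies in $[ch,r_0]$. We have

$$\Phi:=\|Lz\|+R^{-1}\|z\|_{H^1}+R^{-2}\|z\|\le Ch^{-2}\|(G+t)z\|.$$

The normal derivative of $\chi_R$ vanishes, so $\chi_Rz\in D(L)$ and $\|L(\chi_Rz)\|\le C\Phi$. The function $z-\sum\chi_Rz$ vanishes near the reentrant corners. By (16), its $H^2$ norm is at most $C\Phi$.

Next we stretch $\chi_Rz$ by the factor $r_0/R$, apply (16) and scale back. This gives

$$\chi_Rz=z_0+\gamma s_R,\qquad\|\nabla^2z_0\|\le C\Phi,\qquad|\gamma|\le CR^{1-\lambda'}\Phi.$$

Since $|\nabla^is_R|\le Cr^{\lambda'-i}$ pointwise for $i\le2$, the nodal interpolation error $w$ of $s_R$ satisfies $\|w\|+h\|\nabla w\|\le Ch^{1+\lambda'}$. For the interpolant $z_H$ of $z$, the left-hand side of the claim is therefore at most $Ch^2\Phi\,(1+\sum(R/h)^{1-\lambda'})$. It remains to use $R/h\le t^{-1/2}$ and $\lambda'\ge\lambda$. $\square$

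**Lemma 4.**

(a) *If $w\in H^1(\Omega)$ and $P_{k-1}w=0$, then $\|w\|^2\le C\varepsilon^{\lambda-1}|w|^2$ and $\|w\|_Y^2\le C(1+\kappa)|w|^2$.*

(b) *If $v\in V_k$, then $|v-P_{k-1}v|\le C\|G_k^{(1+\alpha)/2}v\|$.*

(c) *If $q\in V_{k-1}$, then $\|q\|_{Q_k}^2\le C(1+\kappa)\|q\|_{Q_{k-1}}^2$.*

*Proof.* (a) Apply Lemma 3 with $t=\varepsilon$ to $z=G^{-1}w$, and use $\|w\|^2=\langle w,z-z_H\rangle$.

(b) The function $v$ is the projection of $z=(G+t)^{-1}(G_k+t)v$ onto $V_k$ for the scalar product $\langle\cdot,\cdot\rangle+t(\cdot,\cdot)$. Lemma 3 thus gives

$$|v-P_{k-1}v|\le Ct^{(\lambda-1)/2}\|(G_k+t)v\|,\qquad\varepsilon\le t\le1.$$

For $\lambda=1$ take $t=\varepsilon$. For $\lambda<1$ split $v$ into its components $v_i$ for the eigenvalues of $G_k$ in $(2^{-i-1},2^{-i}]$, $i\ge1$, and the remainder $v_0$. If $v_i\neq0$, then $t=2^{-i}$ is admissible, and

$$|v_i-P_{k-1}v_i|\le C2^{-i(\lambda-\alpha)/2}\|G_k^{(1+\alpha)/2}v\|.$$

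These bounds are summable.

(c) For $v\in V_k$ we have $\langle q,v\rangle=\langle q,P_{k-1}v\rangle$, and $\|P_{k-1}v\|_Y^2\le C(1+\kappa)\|v\|_Y^2$ by (a). $\square$

In the next proof only $v$ has to be well approximated on the coarse grid. For $q$ a stability bound is enough.

**Theorem 2.** *If $\kappa_k\le\bar\kappa$, then (8) and (9) hold with constants depending on $\bar\kappa$.*

*Proof.* Estimate (9) follows from (13) and Lemma 4(c).

By (12), $\mathcal C$ acts on $g$ separately, as an $L^2$-orthogonal projection. This part contributes at most $\|g\|^2\le C|||e|||_2^2$ to (8), so we may assume $g=0$. Put

$$w_v=v-P_{k-1}v,\qquad w_q=q-P_{k-1}q,\qquad w=[w_v,w_q,0],\qquad z=\mathcal Pw=[z_v,z_q,0].$$

Then $\mathcal Ce=w-z$ and $\mathcal B(\mathcal Ce,e)=\mathcal B(w,w)-\mathcal B(w,z)$.

Write $n([v,q,0])^2=a\|v\|^2+b\|q\|^2$. For $z'=[v',q',0]\in Z_{k-1}$ the definition of $P_{k-1}$ gives

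$$\pm\mathcal B(w,z')=a(w_v,v')-\varepsilon(w_q,v')-\varepsilon(w_v,q')-b(w_q,q').$$

Since $\varepsilon^2=ab$, we get $|\mathcal B(w,z')|\le2n(w)n(z')$. For $z'=[z_v,-z_q,0]$ the left-hand side equals $|\mathcal B(z,z')|=n(z)^2$. Thus $n(z)\le2n(w)$ and

$$|\mathcal B(\mathcal Ce,e)|\le5\,n(w)^2+2\,|w_v|\,|w_q|.$$

Lemma 4(b) and (14) give $|w_v|\le C|||e|||_{1+\alpha}$. From $|w_q|^2=\langle q,w_q\rangle\le\|q\|_{Q_k}\|w_q\|_Y$ and Lemma 4(a) we obtain $|w_q|\le C|||e|||_1$. Finally, $b\varepsilon^{\lambda-1}\le b^\lambda\le b^\alpha$, so Lemma 4(a) and (14) yield

$$n(w)^2\le C\kappa|w_v|^2+Cb^\alpha|w_q|^2\le C|||e|||_{1+\alpha}^2.$$

This proves (8). $\square$

## 6 Smoothing property

Let $J=\operatorname{diag}(I,-I)$ with respect to $e=(x,p)$, and let $T=\mathcal Q^{-1}J\mathcal K$. We have $\hat{\mathcal K}=\mathcal K+J\mathcal Q$, and $\mathcal Q\sim\mathcal L$ by (2) and (3). Hence

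$$\mathcal M=(I+T)^{-1},\qquad(Te,e)_{\mathcal Q}=\|x\|_A^2,\qquad\|e\|_{\mathcal Q}\sim|||e|||_0,\qquad\|Te\|_{\mathcal Q}\sim|||e|||_2.\tag{17}$$

For the operator norms induced by $\|\cdot\|_{\mathcal Q}$ it follows that $\|T\|_{\mathcal Q}\le C$ and $\|\mathcal M\|_{\mathcal Q}\le1$. Theorem 1 reads $\|T\mathcal M^m\|_{\mathcal Q}\le Cm^{-1/2}$. By (17) and interpolation, every operator $X$ commuting with $T$ satisfies

$$|||X|||_s\le C\|X\|_{\mathcal Q},\qquad0\le s\le2.\tag{18}$$

**Lemma 5.** *Property (10) holds with $\eta(m)=Cm^{-\alpha/4}$. If $\theta=1$, it holds with $\eta(m)=Cm^{-\alpha/2}$, and*

$$|||e|||_1^2\sim\|x\|_A^2+\|B^Tp\|_{A^{-1}}^2=\|y\|^2+\nu\|u\|^2+\|L_kp\|^2+\nu^{-1}\|p\|^2.\tag{19}$$

*Proof.* By (18), the powers of $\mathcal M$ are uniformly bounded in every norm of the scale. Interpolation with Theorem 1 gives $|||\mathcal M^me|||_2\le Cm^{-1/4}|||e|||_1$. A second interpolation gives the first claim.

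Let $\theta=1$, so that $\mathcal L=\operatorname{diag}(A,D)$ with a positive definite $D$. The singular value decomposition of $D^{-1/2}BA^{-1/2}$ leads to blocks $1$ and blocks $F$ as in (15), with $a=1$, $b=\varepsilon=0$ and $0<l\le C$. For these $|F|\sim\operatorname{diag}(1,l^2)$, which proves (19).

Since $\|B^Tp\|_{A^{-1}}\le\|x\|_A+|||e|||_2$, the iterates $e^j=(x^j,p^j)=\mathcal M^je$ satisfy

$$c\,|||e^j|||_1^2\le2\|x^j\|_A^2+\|Te^j\|_{\mathcal Q}^2=\|e^{j-1}\|_{\mathcal Q}^2-\|e^j\|_{\mathcal Q}^2.$$

We sum over $j\le m$ and use $|||e^m|||_1\le C|||e^j|||_1$. This gives $|||\mathcal M^me|||_1\le Cm^{-1/2}|||e|||_0$. By the $\mathcal B$-symmetry of $\mathcal M$ and duality, $|||\mathcal M^me|||_2\le Cm^{-1/2}|||e|||_1$. Interpolation finishes the proof. $\square$

Combining Lemma 1, Theorem 2 and Lemma 5, we arrive at the sufficiency of (1).

**Theorem 3.** *Assume (2), (3) and $\kappa_k\le\bar\kappa$ on all levels. Then there are $m_0$ and $C$, independent of $k$ and $\nu\in(0,1]$, such that*

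$$|||E_{k,m}|||_1+|||W_{k,m}|||_1\le Cm^{-\alpha/4}\qquad\text{for all }m\ge m_0.$$

## 7 Necessity of the scaling condition

Condition (1) can fail in two ways. If $\theta\gg\mu^2$, the smoother hardly changes the state. If (11) holds and $\kappa$ is large, the obstruction comes from a reentrant corner.

**Theorem 4.** *Assume (2) and (3). There is a constant $C_1$ such that $\theta_k\ge C_1\mu_k^2$ implies*

$$\rho(E_{k,m})\ge(1+C_1\mu_k^2/\theta_k)^{-2m}\qquad\text{for all }m\ge1.$$

*Proof.* Let $\theta\ge\mu^2$ and $t>0$. On the subspace $u=p/\nu$, the quadratic form of $\mathcal K-tJ\mathcal Q$ is at most

$$(1-ct\theta)\|y\|^2+C\mu\nu^{-1/2}\|y\|\|p\|-(1-Ct)\nu^{-1}\|p\|^2.$$

This is negative definite if $C'\mu^2/\theta\le t\le c'$, with suitable constants. If $C_1$ is large enough, there is a whole interval of such $t$ below $C_1\mu^2/\theta$. For these $t$ the matrix $\mathcal K-tJ\mathcal Q$ has at least $2N_k$ negative eigenvalues.

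Put $\xi=(1+t)^{-2m}$ and

$$f(s)=\frac{s\,(\xi-(1+s)^{-2m})}{s-t}.$$

The real eigenvalues of $T$ are positive, and $f>0$ on $(0,\infty)$. After excluding finitely many $t$, no eigenvalue of $T$ is a zero of $f$. Hermite interpolation of a square root of $f$, with conjugate branches at conjugate eigenvalues, gives a real polynomial $\psi$ with $f(T)=\psi(T)^2$. Since $J\mathcal Q$ and $J\mathcal QT=\mathcal K$ are symmetric,

$$\mathcal K(\xi I-\mathcal M^{2m})=\psi(T)^T(\mathcal K-tJ\mathcal Q)\,\psi(T).$$

So the left-hand side also has at least $2N_k$ negative eigenvalues.

The range of $\mathcal C$ has codimension $3N_{k-1}$. On it, the form of $\mathcal K(\xi I-\mathcal M^{2m})$ has at least $2N_k-3N_{k-1}>N_k-N_{k-1}$ negative squares. The form of $\mathcal K$ is nondegenerate there and has exactly $N_k-N_{k-1}$ negative squares. Hence the form of $\mathcal K(\xi'I-\mathcal M^{2m})$ degenerates on the range of $\mathcal C$ for some $\xi'\ge\xi$. This $\xi'$ is an eigenvalue of $\mathcal C\mathcal M^{2m}$, and thus of $E_{k,m}$. $\square$

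For the next two lemmas and Theorem 5, let $\lambda<1$, let (11) hold, and let $\kappa$ be large. Since $\kappa\le C\varepsilon^{\lambda-1}$, the number $\varepsilon$ is then small, $\ell\sim h$, and $h^2\le2\varepsilon$.

At a corner of angle $\omega$ we put

$$R_*=r_0\nu^{1/4}=r_0\ell\varepsilon^{-1/2},\qquad\zeta_R=h^{-1-\lambda}s_R\quad(h\le R\le R_*),\qquad\zeta=\zeta_{R_*}.$$

The function $s_R$ is harmonic for $r<R/2$. Moreover, $\varepsilon R^2\le h^2$ and $\|\nabla^2(s_{R_*}-s_R)\|\le CR^{\lambda-1}$. Direct integration and nodal interpolation give

$$\|G\zeta_R\|+|(I-P_{k-1})(\zeta-\zeta_R)|\le C(R/h)^{\lambda-1},\qquad|\zeta_R|\le C(R/h)^\lambda.\tag{20}$$

Our test functions are

$$q_*=P_{k-1}\zeta,\qquad w_*=P_k\zeta-q_*,\qquad e_*=[0,q_*,0].$$

By (20),

$$\varepsilon^2\|q_*\|^2\le\|G_{k-1}q_*\|^2\le\|G\zeta\|^2\le C\varepsilon^{1-\lambda}=Ca/\kappa.\tag{21}$$

**Lemma 6.** *If $\kappa$ is large enough, then $|w_*|\ge c$, $|||e_*|||_2\ge c$ and $|||e_*|||_1\le C$.*

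*Proof.* Let $d=|\zeta-q_*|$. On a triangle of $\mathcal T_{k-1}$ at the corner, $\zeta$ is homogeneous of degree $\lambda$ and not affine. Scaling gives $d\ge c$.

Let $\tilde\chi=\chi(r/(3r_0))$, so that $\tilde\chi\zeta=\zeta$, and let $\tilde q\in V_{k-1}$ interpolate $\tilde\chi q_*$. By Lemma 4(a) and $\ell^2\le\varepsilon$,

$$|\zeta-\tilde\chi q_*|\le d+C\ell\|\zeta-q_*\|\le(1+C\varepsilon^{\lambda/2})\,d.$$

The function $\zeta$ vanishes on all triangles on which $\tilde\chi$ is not constant. Therefore

$$|\tilde\chi q_*-\tilde q|\le Ch^2\|\zeta-q_*\|_{H^1}\le Chd.$$

Consider the dilation $f\mapsto2^{-\lambda}f(2\,\cdot)$ about the corner, for functions supported in $r<4r_0$. It maps $\tilde q$ into $V_k$, because the refinement is self-similar there. It maps $\zeta$ to $\zeta_{R_*/2}$, and its norm with respect to $|\cdot|$ is at most $2^{-\lambda}$. Together with (20) for $R=R_*/2$, this gives

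$$|\zeta-P_k\zeta|\le(2^{-\lambda}+o(1))\,d\qquad\text{as }\varepsilon\to0.$$

Hence $|w_*|^2=d^2-|\zeta-P_k\zeta|^2\ge c$.

Since $P_{k-1}w_*=0$, Lemma 4(b) and Hölder's inequality give $|w_*|\le C|w_*|^{1-\alpha}\|G_kw_*\|^\alpha$. So $\|G_kw_*\|\ge c$. By (21), $\|\Lambda_kq_*\|\ge\|G_kw_*\|-2\|G\zeta\|\ge c/2$, and Lemma 2 gives the second claim. Finally, Lemma 4(c) and (21) yield $|||e_*|||_1^2\le C\kappa a^{-1}\|G_{k-1}q_*\|^2\le C$. $\square$

A large norm of $E_{k,m}$ would not prove divergence. The following lemma produces a large eigenvalue.

**Lemma 7.** *We have $\rho(E_{k,m})\le C\kappa$. For each $\gamma>0$ there is $\kappa_0(\gamma)$ such that $\kappa\ge\kappa_0(\gamma)$ and $|\mathcal B(\mathcal M^{2m}e_*,e_*)|\ge\gamma$ imply $\rho(E_{k,m})\ge c\gamma\kappa$.*

*Proof.* Operator norms refer to $|||\cdot|||_1$ on $Z_k$ and to the $L^2$ norm on $V_{k-1}$. Put

$$S=a^{-1}(\Lambda_{k-1}^2+\varepsilon^2)\sim a^{-1}G_{k-1}^2,\qquad Uf=[0,S^{-1/2}f,0]\quad\text{for }f\in V_{k-1}.$$

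Define $U^\#:Z_k\to V_{k-1}$ by $(U^\#e,f)=\mathcal B(e,Uf)$. We have $\|S^{-1/2}f\|_{Q_{k-1}}\le C\|f\|$. Hence (7) and Lemma 4(c) give $\|U^\#\|=\|U\|\le C\sqrt\kappa$.

*Step 1: $\mathcal C=\pm UU^\#+O(\sqrt\kappa)$.* Let $|||e|||_1=1$. The $g$-component of $\mathcal Pe$ is bounded. The rest is $z_1+z_2$, where $z_1,z_2\in Z_{k-1}$ solve

$$\mathcal B(z_1,[v',q',g'])=\mathcal B(e,[v',0,0]),\qquad\mathcal B(z_2,[v',q',g'])=\mathcal B(e,[0,q',0])$$

for all $[v',q',g']\in Z_{k-1}$. By (7), (13) and Lemma 4(c), $|||z_1|||_{1,k-1}\le C$ and $|||z_2|||_{1,k-1}\le C\sqrt\kappa$. Passing to level $k$ costs a factor $C\sqrt\kappa$ in the $q$-component only. So all terms are $O(\sqrt\kappa)$ except the $q$-component of $z_2$. By the formula for $F^{-1}$ in (15), that term is $\mp UU^\#e$. This proves Step 1 and, with (10), the upper bound.

*Step 2: $U=U_1+O(1)$, where the rank of $U_1$ is at most the number $n_0$ of reentrant corners.* Split $q\in V_{k-1}$ into $q_1=a(G_{k-1}+a)^{-1}q$ and $q_2=q-q_1$. Then

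$$a^{-1/2}\|G_{k-1}q_1\|+|q_2|\le2\|q\|_{Q_{k-1}}.$$

Impose on $q$ the $n_0$ linear conditions that $z=L^{-1}L_{k-1}q_1$ has no singular part in (16). Then $\|z-q_1\|_{H^1}\le Ch\|L_{k-1}q_1\|$. The identity $(q_1,v)_{H^1}=(q_1-z,v)_{H^1}+(Lz,v)$ for $v\in V_k$ and the inverse inequality give $\|L_kq_1\|\le C\|L_{k-1}q_1\|$. Hence

$$\|q\|_{Q_k}\le a^{-1/2}\|G_kq_1\|+|q_2|\le C\|q\|_{Q_{k-1}}.$$

So $U$ is uniformly bounded on a subspace of codimension at most $n_0$. We let $U_1$ be the composition of $U$ with the orthogonal projection onto the complement of this subspace.

*Step 3.* By Steps 1 and 2 and (10),

$$\kappa^{-1}E_{k,m}=\pm\mathcal F+O(\kappa^{-1/2}),\qquad\mathcal F=\kappa^{-1}\mathcal M^mU_1U_1^\#\mathcal M^m.$$

The nonzero eigenvalues of $\mathcal F$ are those of the $L^2$-symmetric operator $\kappa^{-1}U_1^\#\mathcal M^{2m}U_1$. For $f=S^{1/2}q_*$ we have $Uf=e_*$, and $\|f\|^2\le C/\kappa$ by (21). The Rayleigh quotient at $f$ equals

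$$\frac{\mathcal B(\mathcal M^{2m}e_*,e_*)}{\kappa\|f\|^2}+O(\kappa^{-1/2}).$$

So $\rho(\mathcal F)\ge2c\gamma$ for large $\kappa$.

There is a circle around $0$ with radius in $(c\gamma,2c\gamma)$ whose distance from the spectrum of $\pm\mathcal F$ is at least $c\gamma/(2n_0+2)$. The operator $\mathcal F$ is uniformly bounded. It is the orthogonal sum of zero and an operator on a space of dimension at most $2n_0$. By Cramer's rule, its resolvent on the circle has a bound depending only on $\gamma$. For $\kappa\ge\kappa_0(\gamma)$, a perturbation of size $O(\kappa^{-1/2})$ therefore moves no eigenvalue across the circle. $\square$

**Theorem 5.** *Assume (2), (3), (11) and $\lambda<1$. For every $m_0$ there are $m_1$, $\kappa_1$ and $c_1>0$, independent of $k$ and $\nu$, such that*

$$\max_{m_0\le m\le m_1}\rho(E_{k,m})\ge c_1\kappa_k\qquad\text{whenever }\kappa_k\ge\kappa_1.$$

*Proof.* Let $e'$ arise from $e_*$ by setting the control to zero. If $\theta>\mu$, then $e'=e_*$ has only a state component. If $\theta\le\mu$, then $e'=[0,q_*,-\sqrt b\,q_*]$ has only an adjoint component. In both cases $Je'=\pm e'$, and $|||e'-e_*|||_1^2\le C/\kappa$ by (21). Using (17) and $e'=\mathcal Me'+T\mathcal Me'$, we find

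$$|\mathcal B(\mathcal Me',e')|=(T\mathcal Me',e')_{\mathcal Q}\ge\|T\mathcal Me'\|_{\mathcal Q}^2\ge c\,|||e'|||_2^2.$$

By Lemma 6, $|\mathcal B(\mathcal Me_*,e_*)|\ge c_2>0$ for large $\kappa$.

By (17), the numerical range of $\mathcal M$ with respect to $\mathcal Q$ lies in $\{|\xi|\le1,\ \operatorname{Re}\xi\ge2c_3\}$ for some constant $c_3>0$. So the resolvent of $\mathcal M$ is uniformly bounded on the boundary of $\Sigma=\{|\xi|\le2,\ \operatorname{Re}\xi\ge c_3\}$. Runge's theorem for $\Sigma\cup(-\Sigma)$ shows that $\xi^{1-2m_0}$ is a uniform limit on $\Sigma$ of even real polynomials.

By Cauchy's formula, (18) and Lemma 6, there are thus real numbers $d_{m_0},\dots,d_{m_1}$, independent of $k$ and $\nu$, with

$$\Big|\mathcal B(\mathcal Me_*,e_*)-\sum_{m=m_0}^{m_1}d_m\,\mathcal B(\mathcal M^{2m}e_*,e_*)\Big|\le\frac{c_2}2.$$

For at least one of these $m$, Lemma 7 applies with $\gamma=c_2/(2\sum|d_m|)$. $\square$

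Altogether we obtain the characterization announced in the introduction.

**Theorem 6.** *Assume (2) and (3) for all $k$ and all $\nu$ in a set $\mathcal I\subset(0,1]$. The following statements are equivalent.*

(i) *Condition (1) holds with constants independent of $k\ge1$ and $\nu\in\mathcal I$.*

(ii) *For every sufficiently large $m$ we have $\sup_{k\ge1,\,\nu\in\mathcal I}\rho(E_{k,m})<1$.*

*If they hold, the W-cycle is also a uniform contraction for every sufficiently large $m$.*

*Proof.* By Theorem 3, (i) implies (ii) and the last statement. Suppose that $\kappa_k$ is unbounded. If $\theta_k/\mu_k^2$ is unbounded, Theorem 4 shows that the supremum in (ii) is at least $1$ for every $m$. Otherwise (11) holds, and $\kappa_k\le C\mu_k^{1-\lambda}$ forces $\lambda<1$. By Theorem 5, the supremum is then infinite for infinitely many $m$. $\square$

For fixed $\nu$ and $\theta_k=h_k^{-s}$ with $s\geq 0$, the condition reads $|s-2|\le2\lambda$.

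## 8 Application to the mass and the stiffness smoother

For the mass smoother, the divergence can be shown for all large $m$, and not only for infinitely many.

**Theorem 7.** *Consider the smoothers (4) with fixed $\sigma,\tau$ satisfying (2), and let $0<\nu\le1$.*

(a) *Let $\Omega$ be convex. There are $m_0$ and $C$, independent of $k$ and $\nu$, such that for $m\ge m_0$ the W-cycle with the mass smoother has contraction number at most $C/\sqrt m$ in the norm (19).*

(b) *Let $\Omega$ be non-convex. There is $m_0$ such that for each $m\ge m_0$ the mass smoother satisfies*

$$c\,m^{-8/(1-\lambda)}\,\mu_k^{1-\lambda}\le\rho(E_{k,m})\le C\,\mu_k^{1-\lambda}$$

*as soon as $\mu_k$ exceeds a bound depending on $m$.*

(c) *On every polygon and for each fixed $\nu$, the W-cycle with the stiffness smoother converges uniformly in $k$ if $m$ is large enough. However, $\sup_k\rho(E_{k,m})\ge1-Cm\sqrt\nu$ for all $m$ and $\nu$.*

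*Proof.* (a) Here $\kappa_k=1$ and $\alpha=1$. Apply Lemma 1, Theorem 2 and the second part of Lemma 5.

(c) We have $\kappa_k\le2\nu^{-1/2}$, so Theorem 3 applies for fixed $\nu$. The lower bound needs proof only for small $\nu$. On the level with $h_k\le\nu^{1/4}<2h_k$ we have $\mu_k^2/\theta_k\le25\sqrt\nu$, and Theorem 4 gives the claim.

(b) Here $\theta=a=1$ and $\kappa=\mu^{1-\lambda}$. By Lemma 7 it suffices to show

$$-\mathcal B(\mathcal M^me_*,\mathcal M^me_*)\ge c\,m^{-8/(1-\lambda)}.\tag{22}$$

Put $\mathcal N=I-\mathcal M$ and $\beta_j=|||\mathcal N^j\mathcal M^me_*|||_1$.

*Step 1: $\beta_0\ge c\,m^{-4/(1-\lambda)}$.* Let $R=\Theta h\le R_*$ with a large number $\Theta$, and put

$$t=\Theta^{-4},\qquad z'=t(G_k+t)^{-1}P_k\zeta_R,\qquad z=P_k\zeta_R-z'.$$

By (20), $\|G_kz\|\le C\Theta^{\lambda-1}$ and $\|z\|\le t^{-1}\|G\zeta_R\|\le C\Theta^4$. Lemma 4(b) with $\alpha=1/2$ gives

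$$|z'-P_{k-1}z'|\le C\|G_k^{3/4}z'\|\le Ct^{1/4}|\zeta_R|\le C\Theta^{\lambda-1}.$$

We have $\langle w_*,\zeta\rangle=|w_*|^2$ and $P_{k-1}w_*=0$. For large $\Theta$, (20) and Lemma 6 therefore imply

$$\langle w_*,z\rangle\ge|w_*|\big(|w_*|-C\Theta^{\lambda-1}\big)\ge c.$$

Write $q_*=q_1+q_2$, where $q_2$ is the $q$-component of $\mathcal M^me_*$. By (13), $\|G_kq_2\|\le C\beta_0$. From $I-\mathcal M^m=\sum_{j=1}^m\mathcal M^jT$ we get $\|q_1\|\le Cm|||e_*|||_2\le Cm$. Since $w_*=P_k\zeta-q_2-q_1$, it follows that

$$c\le\langle w_*,z\rangle\le C\Theta^4\big(\|G\zeta\|+\beta_0\big)+Cm\,\Theta^{\lambda-1}.$$

Choose $\Theta=(C'm)^{1/(1-\lambda)}$ with a large constant $C'$. If $\mu$ is large enough, depending on $m$, then $R\le R_*$, and the term with $\|G\zeta\|$ can be absorbed by (21). This proves Step 1.

*Step 2: a Gårding inequality.* For $e=(x,p)$ put $r(e)=\|Ax+B^Tp\|_{A^{-1}}$. Then $\mathcal B(e,e)=r(e)^2-\|B^Tp\|_{A^{-1}}^2$, and so

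$$\|x\|_A^2+\|B^Tp\|_{A^{-1}}^2\le5\,r(e)^2-3\,\mathcal B(e,e).$$

The first block row of $\mathcal Ke=\hat{\mathcal K}\mathcal Ne$, together with $\hat A\sim A$ and (19), gives $r(e)\le C|||\mathcal Ne|||_1$. Hence there are constants $C_2>0$ and $C_3\ge1$ with

$$|||e|||_1^2\le-C_2\,\mathcal B(e,e)+C_3\,|||\mathcal Ne|||_1^2\qquad\text{for all }e\in Z_k.\tag{23}$$

*Step 3: $\beta_1$ is small compared with $\beta_0$.* Let $K=C_2+C_3$ and $\delta=(2K^3)^{-1/2}$. We apply (23) to $\mathcal N^j\mathcal M^me_*$. The $\mathcal B$-symmetry of $\mathcal N$ gives

$$\beta_j^2\le K\max(\beta_0\beta_{2j},\ \beta_{j+1}^2).$$

Call an index $j\ge1$ *large* if $\beta_j\ge K\delta^j\beta_0$. By the last inequality, if $j$ is large, then $2j$ or $j+1$ is large. Suppose that $1$ is large. Then every interval $[n,2n]$, $n\ge1$, contains a large index.

By (18) and Theorem 1, there is a fixed $i$ with $|||\mathcal N\mathcal M^i|||_1\le\delta/2$. Take $n=\lfloor m/(2i)\rfloor$ and a large $j\in[n,2n]$. Then

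$$K\delta^j\beta_0\le\beta_j=|||(\mathcal N\mathcal M^i)^j\mathcal M^{m-ij}e_*|||_1\le C(\delta/2)^j.$$

Thus $\beta_0\le C2^{-n}$, which contradicts Step 1 for $m\ge m_0$.

Hence $\beta_1<K\delta\beta_0$, and so $C_3\beta_1^2\le\beta_0^2/2$. Now (23) for $e=\mathcal M^me_*$ and Step 1 give (22). $\square$

On an L-shaped domain, for example, the spectral radius in (b) grows like $h_k^{-2/3}$ for fixed $\nu$ and $m$.

## 9 Concluding remarks

The experiments in [8] use the unit square, where Theorem 7(a) applies. For large $m$, the convergence rates of the mass smoother therefore stay bounded away from one. We have not quantified $m_0$, so nothing is claimed for the particular values of $m$ used there. The dependence on $\nu$ was tested in [8] only for $\nu\gg h_k^2$, where the hypothesis of Theorem 4 is not met on the finest level.

The norm (19) is the familiar Schur complement norm of the KKT system, see [11]. It measures $p$ in a discrete $H^2$ norm, as in multigrid methods for mixed discretizations of the biharmonic equation [4], [5]. This explains the role of convexity: at a reentrant corner the natural prolongation is unstable in such a norm.

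Our lower bounds concern the two-grid method. In Theorem 5 they are obtained for infinitely many $m$, and we do not know whether they hold for all large $m$ for general weights. The powers of $m$ in Theorems 3 and 7 are not claimed to be optimal. The V-cycle and the multiplicative smoother are not covered.
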